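\documentclass[envcountsame, envcountsect, runningheads, a4paper]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\hist}{\operatorname{hist}}
\newcommand{\Act}{\operatorname{Act}}
\newcommand{\nature}{\mathtt{Nature}}
\newcommand{\fr}{\mathbf{f}}
\newcommand{\sr}{\mathbf{s}}
\newcommand{\pF}{\textup{(\textbf{F})}}
\newcommand{\pS}{\textup{(\textbf{S})}}
\newcommand{\pB}{\textup{(\textbf{B})}}

\title{Relating Forward and Backward Responsibility\\
by a Single Strategy Switch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Relating Forward and Backward Responsibility}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Baier, Funke, and Majumdar showed that, in a finite extensive form game of
perfect recall, the coalitions that are forward responsible for an event are
exactly the minimal ones that contain a strategically backward responsible
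coalition on every play where the event occurs. We give a shorter proof. Take a
strategy that admits the fewest plays with the event. If some members of the
coalition were backward responsible on one of these plays, then switching their
behavior once would remove that play and add no other play with the event. As
in the original proof, backward responsibility is judged at the coalition's own
information sets. An example shows that the theorem fails if the information
sets of other players may be used as well.
\end{abstract}

\section{Introduction}

One can ask who is responsible for an undesired event either before a group of
agents acts or after the event has happened. These are the \emph{forward} and
\emph{backward} views of responsibility \cite{vdP11}. Baier, Funke, and
Majumdar \cite{BFM21} formalize both in finite extensive form games of
imperfect information. A minimal coalition that can rule out the event from the
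start is \emph{forward responsible}. A minimal coalition that could have ruled
it out at some point of a given play, using only what it knew at that point, is
\emph{strategically backward responsible} on that play.

Their main theorem \cite[Theorem~3.7]{BFM21} connects the two views under
perfect recall. A coalition is forward responsible if and only if it is minimal
among those that contain a strategically backward responsible coalition on
every play with the event. The hard direction asks for one global strategy,
given only local ones that belong to different plays, start at different
points, and involve different members. The original proof first normalizes the
local strategies so that they cannot conflict, and then glues all of them
together.

In this paper, we prove the theorem (Theorem~\ref{thm:main}) with only
\emph{one} local strategy, so that there are no conflicts to resolve. We choose
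a global strategy that admits as few plays with the event as possible. If such
a play remains, its local strategy lowers the count. The argument uses nothing
but the definitions. It also shows that every coalition has a strategy under
which none of its subsets is ever strategically backward responsible
(Corollary~\ref{cor:avoid}).

We make explicit a convention that \cite{BFM21} uses tacitly: the information
set from which a coalition could have avoided the event must reflect that
coalition's own knowledge. Remark~\ref{rem:reading} gives equivalent ways of
stating this, and Example~\ref{ex:counter} shows that the theorem is false
without it.

\medskip
\noindent\textbf{Other related work.}
Backward responsibility as the ability to prevent an event from some point of a
play appears in \cite{YDJAL19}, and has since been studied in game trees
\cite{Shi24,NT25}. We are not aware of a second proof of the theorem in the
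literature. The idea of improving a strategy by switching to a winning one is
not ours: it is standard in the theory of admissible strategies
\cite{Ber07,Fae08,BRS14}. Section~\ref{sec:comparison} compares our argument
with these sources and with the original proof.

\section{Preliminaries}

We use extensive form games \cite{Kuhn53} as set up in \cite{BFM21}, omitting
the probabilities of chance moves, on which nothing below depends.

\begin{definition}[Extensive form game]
An \emph{$n$-player game} $\G$ is a finite rooted tree whose vertices are
called \emph{states}, with the following structure. The inner states are
partitioned into $P_0,P_1,\dots,P_n$, where $P_0$ is controlled by $\nature$
and $P_i$ by player~$i$. The edges leaving a state $s$ are named bijectively by
a set $\Act(s)$ of \emph{actions}. Each $P_i$ is partitioned into
\emph{information sets}, on each of which $\Act$ is constant. Every leaf is
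labeled $E$ or $\neg E$.
\end{definition}

A \emph{play} is a path from the root to a leaf, and it is an \emph{$E$-play}
if that leaf is labeled $E$. The \emph{path to $s$} starts at the root and
includes $s$. A \emph{coalition} is a set $C\subseteq\{1,\dots,n\}$, and we put
$P_C=\bigcup_{i\in C}P_i$.

The \emph{history} $\hist(s,C)$ lists, for the states of $P_C$ on the path to
$s$ in order, the information set of the state and the action taken there. If
$s\in P_C$, the list ends with the information set of $s$. The game has
\emph{perfect recall} if $\hist(\cdot,\{i\})$ is constant on every information
set of every player $i$.

\begin{definition}[Strategies of a coalition]\label{def:strategy}
Two states of $P_C$ lie in the same \emph{$C$-information set} if they have the
same history $\hist(\cdot,C)$. A \emph{strategy} $\sigma$ of $C$ assigns to
each $t\in P_C$ a probability distribution $\sigma(t)$ on $\Act(t)$ that
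depends only on $\hist(t,C)$. A path is \emph{consistent} with $\sigma$ if
every action that it takes at a state $t\in P_C$ has positive probability under
$\sigma(t)$.
\end{definition}

These are precisely the information sets and behavioral strategies of $C$ in
the induced game $\G_C$ of \cite[Definition~3.1]{BFM21}. For $D\subseteq C$ and
$t\in P_C$, two facts can be read off the definition of histories.
\begin{description}
\item[(H1)] $\hist(t,C)$ determines who controls $t$, by its last entry, and it
determines $\hist(t,D)$, by deleting the entries of $C\setminus D$.
\item[(H2)] $\hist(t,D)$ determines which $D$-information sets the path to $t$
meets and which actions it takes there. These sets are given by the prefixes of
$\hist(t,D)$ that end in an information set, and the actions are the entries
following those prefixes.
\end{description}

\section{Responsibility of coalitions}

We state the two notions of \cite{BFM21} and then prove the theorem that
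relates them. Minimality always refers to inclusion.

\subsection{Forward and strategic backward responsibility}

\begin{definition}[Forward responsibility]
A coalition $C$ satisfies \pF{} if it has a strategy with which no $E$-play is
consistent. The minimal coalitions satisfying \pF{} are called \emph{forward
responsible}, or \emph{$\fr$-responsible}, for $E$.
\end{definition}

\begin{definition}[Strategic backward responsibility]\label{def:S}
A coalition $D$ satisfies \pS{} based on an $E$-play $\rho$ if there are a
state $s\in P_D$ on $\rho$, with $D$-information set $I$, and a strategy $\tau$
of $D$ such that
\begin{enumerate}
\item the path to $s$ is consistent with $\tau$, and
\item no $E$-play that meets $I$ is consistent with $\tau$.
\end{enumerate}
The minimal coalitions satisfying \pS{} are called \emph{strategically backward
responsible}, or \emph{$\sr$-responsible}, for $E$ based on $\rho$.
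\end{definition}

The wording of \cite[Definition~3.5]{BFM21} leaves open who controls $s$; we
return to this in Remark~\ref{rem:reading}.

\subsection{Relating the two notions}

\begin{theorem}[Baier, Funke, and Majumdar]\label{thm:main}
Let $\G$ be a finite game of perfect recall. A coalition $C$ is
$\fr$-responsible for $E$ if and only if it is minimal with the following
property: for every $E$-play $\rho$, some subset of $C$ is $\sr$-responsible
for $E$ based on $\rho$.
\end{theorem}

\begin{proof}
Every coalition satisfying \pS{} contains a minimal one, so the property in the
theorem says:
\begin{center}
\pB{}\quad for every $E$-play $\rho$, some $D\subseteq C$ satisfies \pS{} based
on $\rho$.
\end{center}
We show that \pF{} and \pB{} hold for the same coalitions, and hence have the
same minimal ones.

Let $\sigma$ witness \pF{}. An $E$-play is not consistent with $\sigma$, so it
meets $P_C$. Its first state in $P_C$, together with $\sigma$, witnesses \pS{}
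for $D=C$.

Conversely, assume \pB{} and choose a strategy $\sigma$ of $C$ with the fewest
consistent $E$-plays. Suppose that there is such a play $\rho$. Take
$D\subseteq C$ and $s,I,\tau$ as in \pS{} for $\rho$, and let $D$ switch to
$\tau$ on reaching $I$: for $t\in P_C$, put
\[
\sigma'(t)=
\begin{cases}
\tau(t) & \text{if $t\in P_D$ and the path to $t$ meets $I$,}\\
\sigma(t) & \text{otherwise.}
\end{cases}
\]
By (H1) and (H2), $\sigma'(t)$ depends only on $\hist(t,C)$, so $\sigma'$ is a
strategy of $C$. Consider a play consistent with $\sigma'$.
\begin{itemize}
\item If it meets $I$, then it is consistent with $\tau$. From $I$ on, this
holds by the definition of $\sigma'$. Before $I$, it holds by condition~1,
since by (H2) the coalition $D$ acts there exactly as on the path to $s$. By
condition~2, it is not an $E$-play.
\item If it misses $I$, then it is consistent with $\sigma$ and differs from
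$\rho$.
\end{itemize}
Thus $\sigma'$ has fewer consistent $E$-plays than $\sigma$, a contradiction.
So no $E$-play is consistent with $\sigma$, which is \pF{}. \qed
\end{proof}

The contradiction came from $\rho$ and $D$ alone. The proof therefore also
gives the following statement, which applies even if $C$ cannot rule out $E$.

\begin{corollary}[Avoiding responsibility]\label{cor:avoid}
Let $\sigma$ be a strategy of $C$ with the fewest consistent $E$-plays. Then no
subset of $C$ is $\sr$-responsible for $E$ based on an $E$-play consistent with
$\sigma$.
\end{corollary}

\begin{remark}[The state in property \pS{}]\label{rem:reading}
We require $s\in P_D$ so that $I$ describes what $D$ knows. This matches the
informal explanation in \cite{BFM21}, and the proof given there relies on it
when it applies perfect recall to two such information sets.

The requirement loses nothing. Suppose that we also admit a state $s\notin P_D$
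on $\rho$ together with any set $I\ni s$ that $D$ can recognize afterwards. By
this we mean that, for $t\in P_D$, whether the path to $t$ meets $I$ depends
only on $\hist(t,D)$. If conditions~1 and~2 hold for $s,I,\tau$, then $\rho$ is
not consistent with $\tau$, so it has a first state $t\in P_D$ after $s$. The
path to $t$ is still consistent with $\tau$, and every play through the
$D$-information set of $t$ meets $I$. Hence $t$ and $\tau$ witness \pS{} in the
sense of Definition~\ref{def:S}.

In particular, property \pS{} and Theorem~\ref{thm:main} are unchanged if $s$
may be the root, which \cite{BFM21} uses as a witness, or any state of a game
of perfect information. They are also unchanged if $s\notin P_D$ is arbitrary
and $I$ consists of all states before which $D$ has made the same moves, at the
same information sets, as before $s$.
\end{remark}

\section{Examples}

The first example shows the switch at work, and the second shows why $I$ has to
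reflect the knowledge of the coalition.

\begin{example}[Three-player matching pennies]\label{ex:switch}
In the game of \cite[Example~3.4]{BFM21}, player~1 selects mode $A$ or $B$.
Mode $A$ lets players~2 and~3 pick sides of a coin without seeing each other's
choice. Mode $B$ lets player~3 pick a side after seeing a toss by $\nature$.
The event $E$ is a mismatch.

Let $C=\{1,3\}$ start from the uniformly random strategy, which admits all four
$E$-plays. On either $E$-play in mode $B$, the coalition $D=\{3\}$ satisfies
\pS{} by copying the toss. The two corresponding switches lower the count from
four to two. On an $E$-play in mode $A$, the coalition $D=\{1,3\}$ satisfies
\pS{} at the root by selecting $B$ and copying the toss, and this switch lowers
the count to zero. The coalitions differ and the information sets lie above one
another, but no step has to take the others into account.
\end{example}

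\begin{example}[Matching pennies with a pause]\label{ex:counter}
Player~1 picks a side of a coin and then, remembering her choice, takes the
single action \emph{wait}. Next, player~2 picks a side without knowing hers.
Let $E$ be a mismatch. This game has perfect recall, and $\{2\}$ is not
$\fr$-responsible, since player~1 may pick the opposite of a side that player~2
picks with positive probability.

Suppose that Definition~\ref{def:S} admitted any state $s$ on $\rho$, with $I$
the information set of the player controlling $s$. On either $E$-play, let $s$
be the state where player~1 waits. Then $I=\{s\}$, and player~2 avoids $E$ from
$I$ by picking the side that player~1 picked on that play. The empty coalition
never satisfies \pS{}, because $\rho$ itself violates condition~2. So $\{2\}$
would be $\sr$-responsible based on both $E$-plays, and minimal with the
property in Theorem~\ref{thm:main}. Under this reading the theorem is false.
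\end{example}

\section{Comparison to other approaches}\label{sec:comparison}

\subsection{The original proof}

The easy direction and the passage to minimal coalitions are essentially those
of \cite{BFM21}. For the hard direction, the proof there has four steps:
\begin{enumerate}
\item transfer property \pS{} from a subset of $C$ to $C$ itself, a check that
is left to the reader;
\item select on every $E$-play the \emph{first} information set from which $C$
can avoid $E$;
\item prove that two selected sets are equal or never lie on a common play;
\item glue the strategies for all selected sets, and verify that the result
avoids $E$.
\end{enumerate}
Steps~2 and~3 serve to make the gluing well defined. Our proof omits them,
because it works with an arbitrary witness for a single play. Step~1 is not
needed either, as only the members of $D$ change their behavior; all that
remains of it is the one-line check that $\sigma'$ is a strategy. Step~4
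shrinks to the two-case definition of $\sigma'$ and its verification.

\subsection{Admissible strategies}

Berwanger \cite{Ber07} studied admissible, that is, undominated, strategies in
infinite games of perfect information. The argument closest to ours is due to
Faella \cite[Theorem~2]{Fae08}. He shows that an admissible strategy wins from
every winning history consistent with it, since otherwise it is dominated by
the strategy that switches to a winning one at that history. The same operation
is called \emph{shifting} in \cite{BRS14}, and admissibility under imperfect
information is studied in \cite{BPRS17}. De Giacomo, Lorini, Parker, and
Parretti \cite{DLPP24} link undominated strategies to a different notion of
responsibility, for a single agent facing an environment.

Corollary~\ref{cor:avoid} is an analogue of Faella's observation for coalitions
in finite games of imperfect information. Our contribution is to see that such
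a switch, made by a subcoalition at one of its information sets, is all that
Theorem~\ref{thm:main} requires. Counting $E$-plays takes the place of
dominance, so none of the results just cited is used.

\section{Conclusion}

In finite games of perfect recall, with backward responsibility judged by the
coalition's own knowledge, the link between forward and backward responsibility
follows from one observation. A subcoalition that is strategically backward
responsible on a play can remove that play from the coalition's strategy
without admitting a new play with the event.

\end{document}
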